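# Oracle and Memory Lower Bounds for Exact Reductions in Constrained Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A reduction solves a constrained reinforcement learning (RL) problem by calling an unconstrained RL oracle and mixing the policies it returns. The C2RL reduction keeps only $m+1$ policies and their $m$-dimensional measurement vectors, but it need not terminate with an exact solution. We study the cost of an exact solution in the worst case over Markov decision processes with $S$ states and $2\le A\le S$ actions, allowing arbitrary real data and any discount factor below one. For $m=2$, every randomized reduction needs $\Omega(S^2A/\log S)$ oracle calls. A deterministic reduction, which is not computationally efficient, succeeds with $O(S^2A\log S)$ calls. Limited memory makes the problem much harder. Suppose a reduction remembers only $k$ past oracle answers and a number of bits depending only on $S$ and $A$. It then needs $2^{\Omega(S)}$ calls when $k=m+1$, and $2^{S^{\Omega(1)}}$ calls whenever $k\le (S^2A)^{1-\alpha}$ for a fixed $\alpha>0$. The hard instances have discount factors very close to one.

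## 1 Introduction

Requirements on safety, risk or budget are often expressed by giving each policy a vector of long-term measurements and asking that this vector lie in a convex set. A convenient way to meet such a requirement is to reuse an ordinary RL algorithm. One repeatedly optimizes a linear combination of the measurements, and finally randomizes among the policies found (Le et al., 2019; Miryoosefi et al., 2019).

The C2RL method (Anonymous, n.d.) does this with little memory. It adapts Wolfe's minimum norm point method, keeps an active set of at most $m+1$ policies, and reaches error $\epsilon$ in $O(1/\epsilon)$ oracle calls. Its authors show that $m+1$ policies can be necessary to *represent* a solution. They also observe that their method loses the finite termination of Wolfe's method. This leaves two questions. How many calls are needed if the bound may depend on the size of the Markov decision process (MDP), but not on the accuracy or the numerical data? And is an active set of $m+1$ answers enough to *find* a solution with that many calls?

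In this paper, we answer both questions for $m=2$ (Table 1). The optimal number of calls is $S^2A$ up to logarithmic factors. An active set is far from enough, since every rule for choosing queries from three retained answers needs exponentially many calls. Among reductions whose real-valued memory consists of retained answers, polynomially many calls become possible only at $(S^2A)^{1-o(1)}$ answers. It is the measurement vectors that must be remembered: three stored policies suffice if polynomially many vectors are kept.

**Table 1:** Oracle calls for an exact solution when $m=2$ and $2\le A\le S$, in the worst case over real data and discount factors. An answer is a policy with its measurement vector. The number $B$ may be any function of $S$ and $A$.

| Memory between calls | Oracle calls | Result |
|---|---|---|
| Unrestricted | $\Omega(S^2A/\log S)$ | Theorem 4.3(a) |
| $k\le cS$ answers and $B$ bits | $2^{\Omega(S/k)}$ | Theorem 4.3(b) |
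| $(S^2A)^{1-\alpha}$ answers and $B$ bits | $2^{S^{\Omega(1)}}$ | Theorem 4.3(c) |
| $O(S^2A\log S)$ answers | $O(S^2A\log S)$ | Theorem 4.6 |
| 3 policies and $O(S^3A\log A)$ vectors | $O(S^3A\log A)$ | Theorem 4.6 |

## 2 Related Work

The standard lower bounds for Frank-Wolfe-type methods rest on sparsity and need growing dimension (Jaggi, 2013). For Wolfe's (1976) method, De Loera et al. (2018) gave an exponential example for one insertion rule. Disser & Mosis (2026) gave such examples for Wolfe's original rule and several others. These results concern particular rules in growing dimension. Ours hold in the plane for all query rules, and the size parameter is that of the MDP.

Memory-query tradeoffs are known for convex optimization and feasibility problems in high dimension, with memory counted in bits (Marsden et al., 2022; Yu & Blanchard, 2026). We instead count exact stored answers, as active-set methods do. On the algorithmic side, Dadush et al. (2022) solve linear programs exactly in an oracle model, with a number of calls that depends on a condition number.

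The constructions closest to ours come from interior point methods. Allamigeon et al. (2018) use a recursion of sums and minima to create exponentially many scales in a small linear program, and our folding step is a form of their recursion. A recent preprint (arXiv:2612.34243) shows that MDPs can have exponential straight line complexity, so the presence of exponentially many scales in an MDP is not new. Scales alone do not give an oracle lower bound, because a reduction may extrapolate from a few exact answers. Our contribution is to make any $k$ scales vary independently, for $k$ nearly as large as the number of transition probabilities. For this we borrow the use of expanders to obtain limited independence (Tanner, 1981; Siegel, 2004), with the expanders of Guruswami et al. (2009).

Our upper bound applies the standard optimal algorithm of Littlestone (1988). Its analysis adapts the linear independence argument of Rónyai et al. (2001) for zero patterns of polynomials. Guingona et al. (2021) computed the Littlestone dimension of zero sets of linear families.

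## 3 Preliminaries

An MDP has $S$ states, at most $A$ actions per state, an initial distribution $\beta$, measurements $c(s,a)\in\mathbb R^m$, and a discount factor $\gamma<1$. An action may end the episode with some probability, and there is no other horizon. Write $W(s'|s,a)=\gamma P(s'|s,a)$. Every nonnegative array with row sums at most $\gamma$ arises in this way. A deterministic stationary policy $\pi$ has measurement vector

$$c(\pi)^T=\beta^T(I-W_\pi)^{-1}C_\pi, \tag{1}$$

where $W_\pi$ and $C_\pi$ collect the rows chosen by $\pi$. A mixed policy $\mu$ is a distribution over these policies, and $c(\mu)=\mathbb E_{\pi\sim\mu}c(\pi)$. Given a closed convex set $\Omega$, the task is to find $\mu$ with $c(\mu)\in\Omega$. We assume that one exists, and put $\mathtt{err}(\mu)=\frac12\min_{\omega\in\Omega}\|c(\mu)-\omega\|^2$.

An *RL oracle* takes a query $\lambda\neq0$ and returns an *answer* $(\pi,c(\pi))$, where $\pi$ minimizes $\lambda^Tc(\pi)$. A *reduction* knows $S,A,m$ and $\Omega$, accesses the MDP only through the oracle, and outputs a mixture of returned policies. Each query is a measurable function of a random seed and the earlier answers. Computation is free.

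A **$(k,B)$-reduction** has a memory consisting of a list of at most $k$ earlier answers and a string of $B$ bits. Its $j$-th query is a measurable function of $j$, the seed and this memory. The rule for updating the memory is arbitrary. This model covers any method that computes its next query from its active set. It does not cover methods that carry additional real numbers of unlimited precision between calls.

Our lower bounds have the following form. Let $m=2$, and let $\Omega$ be any closed convex set with $0\in\Omega\subseteq(-\infty,0]^2$, such as a point or an orthant.

**Definition 3.1.** A class of reductions *needs $K$ calls* if there are $\gamma<1$, $\epsilon>0$ and a distribution over feasible MDPs with discount factor $\gamma$ such that the following holds for every reduction in the class. With probability at least $0.99$, however the oracle breaks ties, every mixture of the policies returned in the first $j<K$ calls has error greater than $\epsilon$.

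The reduction may know $\gamma$, $\epsilon$ and the distribution.

## 4 Construction, Algorithm and Analysis

We first encode a network of sums and minima as an MDP, and then build a network whose answers reveal a hidden number slowly. After describing the hard instances and a matching algorithm, we state the complexity bounds. All proofs are in the appendices.

### 4.1 From Networks to MDPs

A *network* has a variable $g$ and nodes $U_1,\dots,U_n$. Node $i$ has at most $A$ *options*, each an expression

$$v+bg+\sum_{j<i}p_jU_j,\qquad b,p_j\ge0. \tag{2}$$

A *selection* $\pi$ chooses one option at each node. Substitution then turns each node into an affine function of $g$, which we call its *line*. The line at the last node is written $v_\pi+b_\pi g$.

In a *scalar* network the constants $v$ are nonnegative numbers. We define $U_i(g)$ for $g>0$ recursively as the minimum of its options, so $U_i(g)$ is also the minimum of its lines over all selections. A selection is *tight* at a node, for a given $g$, if its line attains this minimum.

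In a *planar* network the constants $v$ lie in $\mathbb R^2$. Substitution is then formal and yields a pair $(v_\pi,b_\pi)\in\mathbb R^2\times[0,\infty)$.

**Lemma 4.1 (Realization).** *Suppose every option of a planar network with $n$ nodes satisfies $\|v\|_1+b+\sum_jp_j\le\Lambda$, where $\Lambda\ge1$. There is an MDP whose states are the nodes and whose actions are the options, such that*

$$c(\pi)=v_\pi/(b_\pi+8)$$

*for every selection $\pi$. Its discount factor depends only on $n$ and $\Lambda$.*

### 4.2 A Network with Many Independent Levels

Call a family of maps $h_1,\dots,h_D:\{0,1\}^d\to\{0,\dots,R-1\}$ **$(k,r)$-isolating** if, for every nonempty $T\subseteq\{0,1\}^d$ with $|T|\le k$, there are $\ell$ and $i$ with

$$1\le|T\cap h_\ell^{-1}(i)|\le r.$$

The next lemma turns such a family into a scalar network. The nodes and options are fixed, while the coefficients depend on a large number $N$ and, continuously, on a vector $\theta\in[1,2]^p$. The lemma also supplies linear forms $\varphi_t,\chi_t$ on $\mathbb R^p$, which depend on $N$. We say that a selection **has level $t$** if its output line $a+bg$ satisfies, for all $\theta$,

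$$a=N^{-t}\varphi_t(\theta)+a',\qquad b=N^{t}\chi_t(\theta)+b', \tag{3}$$

with $a',b'$ independent of $\theta$.

**Lemma 4.2 (Independent Levels).** *Let $d\ge1$, $A\ge2$ and $K=2^{d+1}$. Suppose a $(k,r)$-isolating family is computed by a Boolean circuit with $G$ gates of fan-in at most two. There are a scalar network with $O(rd+G+D+DR/A)$ nodes and output $\psi$, forms $\varphi_t,\chi_t$ for $0\le t<K$, and a number $C$ independent of $N$ and $\theta$, such that for all large $N$ and all $\theta$:*

1. *Every selection has $a>0$, and $\psi(N^{-2j})\le CN^{-j}$ for $j=0,\dots,K-1$.*
2. *If $u\in[0,K-1]$, every selection tight at the output for $g=N^{-2u}$ has a level $t$ with $|t-u|\le2/3$.*
3. *For every set $T$ of at most $k$ levels and every $y\in\mathbb R^T$, there is $\Delta\in\mathbb R^p$ with $\|\Delta\|_1\le C\|y\|_\infty$ such that $\varphi_t(\Delta)=y_t$ and $\chi_t(\Delta)=0$ for all $t\in T$.*

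### 4.3 The Hard Instances

Draw $\xi=(z,\theta^+,\theta^-)$ uniformly from $[1,2]^{1+2p}$. Take two copies $\psi^+,\psi^-$ of the network, with parameters $\theta^+,\theta^-$, and make them planar by replacing each constant $v$ by $(0,v)$. Add a chain of five binary nodes that chooses among the following six options, where $\sigma=\pm1$. Then apply Lemma 4.1, using one value of $\Lambda$ for all $\xi$.

| Type of policy | Option | Measurement vector |
|---|---|---|
| Side | $\sigma(1,-z)+\psi^\sigma$ | $(\sigma,\ a-\sigma z)/(b+8)$ |
| Goal | $8\eta(\sigma,\ -\sigma z-\eta)$ | $\eta(\sigma,\ -\sigma z-\eta)$ |
| Guard | $8\Gamma(\sigma,\ 4)$ | $\Gamma(\sigma,\ 4)$ |

Here $a+bg$ is the line selected in copy $\sigma$, and $\eta=N^{-2K}/8$. The number $\Gamma$ is seven times the maximum of $\|c(\pi)\|_\infty$ over all side and goal policies and all $\xi$.

A solution must use a goal policy, and the oracle returns one only for queries almost parallel to $(z,1)$. The reduction therefore has to locate $z$. An answer of level $t$ reveals $z$ to within about $N^{-t}$. Part 3 of Lemma 4.2 ensures that $k$ answers of level at most $t$ do no better.

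### 4.4 A Matching Algorithm

The algorithm works for any $m$ and any closed convex $\Omega$. It maintains a set $V$ of candidate MDPs, described through *records*. We consider two variants.

- A *full record* is a pair $(\pi,v)$. It is true in an MDP if $c(\pi)=v$.
- A *short record* is a vector $v$. It is true if some deterministic policy has measurement vector $v$.

Each oracle answer gives a true record. Let $V_y$ be the members of $V$ in which the record $y$ is true. The *rank* $\mathrm{rk}(V)$ is the Littlestone dimension: the empty set has rank $-1$, nonempty sets have rank at least $0$, and $\mathrm{rk}(V)\ge L+1$ for $L\ge 0$ if some $y$ makes both $V_y$ and $V\setminus V_y$ have rank at least $L$.

**Algorithm 1** (Exact reduction). Start with $V$ equal to the set of all MDPs of the given size, and repeat:

1. Let $Y=\{y:\mathrm{rk}(V_y)=\mathrm{rk}(V)\}$, and let $Q$ be the convex hull of the vectors in these records.
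2. If $Q\cap\Omega=\emptyset$, query a $\lambda\ne0$ with $\lambda^Tv>\sup_{\omega\in\Omega}\lambda^T\omega$ for all $v\in Q$. Let $y$ be the record of the answer, set $V\leftarrow V_y$, and return to step 1.
3. Choose at most $m+1$ records $y_i\in Y$ whose vectors $v_i$ are vertices of $Q$ and have a convex combination in $\Omega$. For each $i$, query a $\lambda_i\neq0$ whose unique minimizer over $Q$ is $v_i$.
4. If every query $\lambda_i$ returned the vector $v_i$, output the corresponding mixture of the returned policies.
5. Otherwise take an $i$ that returned another vector, and let $y$ be the record of that answer. If $y\notin Y$, set $V\leftarrow V_y$. If $y\in Y$, set $V\leftarrow V\setminus V_{y_i}$.

### 4.5 Time and Memory Complexity

**Theorem 4.3 (Lower Bounds).** *There is a constant $c>0$ such that the following hold, in the sense of Definition 3.1, for $m=2$, all large $S$, all $2\le A\le S$ and all finite $B$.*

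*(a) The class of all reductions needs $cS^2A/\log S$ calls.*

*(b) For $1\le k\le cS$, the $(k,B)$-reductions need $2^{cS/k}$ calls.*

*(c) For every $\alpha\in(0,1)$ there is $\delta>0$ such that, for $S$ large in terms of $\alpha$ and $k\le(S^2A)^{1-\alpha}$, the $(k,B)$-reductions need $2^{S^\delta}$ calls.*

The proof (Appendix A) shows that each call advances by at most one level. Call a policy *$j$-shallow* if it is a guard, or a side policy whose selection in the relevant copy has a level at most $j$. This property does not depend on $\xi$. Call a query *$j$-close* if

$$\lambda_2>0\quad\text{and}\quad|\lambda_1/\lambda_2-z|<(C+8)N^{-j}.$$

The first lemma shows that only close queries make progress.

**Lemma 4.4.** *The origin is interior to the set of achievable measurement vectors. There is $\epsilon>0$, independent of $\xi$, such that every mixture without goal policies has error greater than $\epsilon$. For $1\le j<K$, every minimizer for a query that is not $j$-close is $j$-shallow.*

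The second shows that shallow answers rarely lead to a close query.

**Lemma 4.5.** *Fix $1\le j<K$, a list of at most $k$ policies that are $(j-1)$-shallow, and a measurable map from their measurement vectors to a query. The probability over $\xi$ that this query is $j$-close is at most $2(C+8)(1+2C)/N$.*

When $\Omega=\{0\}$ and $m=2$, C2RL queries the affine minimizer of its at most three active vectors. If its initial policy comes from an oracle call, it is therefore a $(3,0)$-reduction.

**Corollary 4.3.1.** *For $m=2$ and $\Omega=\{0\}$, C2RL started from an oracle answer needs $2^{\Omega(S)}$ calls. The same holds after any change to its rules for choosing queries from the active set and for dropping policies, as long as the active set has bounded size.*

Parts (a) and (c) are close to optimal, as Appendix D shows.

**Theorem 4.6 (Upper Bound).** *On every feasible problem with $S,A\ge2$, Algorithm 1 returns an exactly feasible mixture of at most $m+1$ policies.*

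- *With full records it makes $O(mSA(S+m)\log S)$ calls.*
- *With short records it makes $O(mS^2A(S+m)\log A)$ calls and holds at most $m+1$ policies at a time.*

## 5 Conclusion

For two measurements and $2\le A\le S$, an exact solution costs $S^2A$ oracle calls up to logarithmic factors. A reduction whose real-valued memory consists of past answers must retain nearly that many answers to finish in polynomially many calls. The $m+1$ answers that represent a solution are thus far too few to guide the search for one.

The lower bounds use very small values of $\epsilon$ and $1-\gamma$, chosen after $B$, so they are consistent with the $O(1/\epsilon)$ guarantee of C2RL. We have not determined the complexity for a fixed discount factor, or for reductions with a few unrestricted real registers. The upper bound counts only oracle calls, and we claim no efficient implementation.

## References

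X. Allamigeon, P. Benchimol, S. Gaubert, and M. Joswig. Log-barrier interior point methods are not strongly polynomial. *SIAM Journal on Applied Algebra and Geometry*, 2(1), 2018.

Anonymous. A reduction approach to constrained reinforcement learning. Manuscript under double-blind review, n.d.

D. Dadush, L. A. Végh, and G. Zambelli. On finding exact solutions of linear programs in the oracle model. In *SODA*, 2022. arXiv:2606.11820.

J. A. De Loera, J. Haddock, and L. Rademacher. The minimum Euclidean-norm point in a convex polytope: Wolfe's combinatorial algorithm is exponential. In *STOC*, 2018.

Y. Disser and N. Mosis. Wolfe's minimum-norm-point method generalizes the simplex method. arXiv:2611.12680, 2026.

V. Guingona, A. Kolesnikov, J. Nierwinski, and R. Soucy. Littlestone and VC-dimension of families of zero sets. arXiv:2109.04805, 2021.

V. Guruswami, C. Umans, and S. Vadhan. Unbalanced expanders and randomness extractors from Parvaresh–Vardy codes. *Journal of the ACM*, 56(4), 2009.

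M. Jaggi. Revisiting Frank-Wolfe: Projection-free sparse convex optimization. In *ICML*, 2013.

H. Le, C. Voloshin, and Y. Yue. Batch policy learning under constraints. In *ICML*, 2019.

N. Littlestone. Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. *Machine Learning*, 2, 1988.

*Markov decision processes have exponential straight line complexity.* arXiv:2612.34243, 2026.

A. Marsden, V. Sharan, A. Sidford, and G. Valiant. Efficient convex optimization requires superlinear memory. In *COLT*, 2022.

S. Miryoosefi, K. Brantley, H. Daumé III, M. Dudík, and R. E. Schapire. Reinforcement learning with convex constraints. In *NeurIPS*, 2019.

L. Rónyai, L. Babai, and M. K. Ganapathy. On the number of zero-patterns of a sequence of polynomials. *Journal of the AMS*, 14(3), 2001.

A. Siegel. On universal classes of extremely random constant-time hash functions. *SIAM Journal on Computing*, 33(3), 2004.

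R. M. Tanner. A recursive approach to low complexity codes. *IEEE Transactions on Information Theory*, 27(5), 1981.

P. Wolfe. Finding the nearest point in a polytope. *Mathematical Programming*, 11, 1976.

J. Yu and M. Blanchard. Exponential memory/query-complexity tradeoffs in high-accuracy feasibility problems. arXiv:2611.29320, 2026.

## A Proof of Theorem 4.3

We derive the theorem from the lemmas, and then prove Lemmas 4.4 and 4.5.

*Proof of Theorem 4.3.* Suppose a $(k,r)$-isolating family is given. For an absolute constant $C_0$, the instances of Section 4.3 fit in $S$ states whenever

$$C_0(rd+G+D+DR/A)\le S. \tag{4}$$

We pad with unreachable states if necessary. We claim that the $(k,B)$-reductions then need $K=2^{d+1}$ calls.

Fix a reduction and its seed. Consider every triple consisting of an index $1\le j<K$, a string of $B$ bits, and a list of at most $k$ policies that are $(j-1)$-shallow. There are at most $K2^B(A^S+1)^k$ triples, a bound independent of $N$. For each triple, apply Lemma 4.5 to the query that the reduction would make at call $j$ with this memory. If $N$ is large, then with probability at least $0.99$ none of these queries is $j$-close. The choice of $N$ does not depend on the reduction or the seed.

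On this event, the $j$-th returned policy is $j$-shallow for every $j<K$. Indeed, by induction all policies in memory before call $j$ are $(j-1)$-shallow. The query is thus not $j$-close, and Lemma 4.4 applies. No goal policy is returned, so the error exceeds $\epsilon$ by the same lemma. Averaging over the seed proves the claim.

It remains to choose the families.

**Part (a).** Let $c_1>0$ be small. Let $R$ and $r$ be the largest powers of two not exceeding $c_1SA$ and $c_1S/\log_2S$, respectively. Put $d=\log_2(Rr)\le3\log_2S$ and $D=1$, and let $h_1$ read the first $\log_2R$ bits, so $G=0$. Every fibre has $r$ elements, so the family is $(k,r)$-isolating for every $k$. Condition (4) holds for small $c_1$ and large $S$, and $K=2Rr=\Omega(S^2A/\log S)$. During its first $K$ calls, any reduction is a $(K,0)$-reduction.

**Part (b).** Take $D=R=1$, $G=0$, $r=k$ and $d=\lfloor S/(C_0k)\rfloor-2$. The constant map is $(k,k)$-isolating, and (4) holds. If $k\le S/(4C_0)$, then $d\ge1$ and $K\ge2^{S/(2C_0k)}$.

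**Part (c).** We use Theorem 1.3 of Guruswami et al. (2009), with error parameter $1/2$, in the following form. The circuit bound follows from the polynomial-time computability of their expander.

> For every $\alpha'>0$ there is $c'$ such that, for all $d\ge2$ and $2\le n\le2^d$, there are maps $h_1,\dots,h_D:\{0,1\}^d\to\{0,\dots,R-1\}$ with $D\le d^{c'}$ and $R\le D^2n^{1+\alpha'}$, computed by a circuit with at most $d^{c'}$ gates, such that $|\bigcup_\ell h_\ell(T)|\ge D|T|/2$ whenever $|T|\le n$.

For any nonempty $T$, apply this to a subset of size $\min(|T|,n)$. Some $h_\ell$ takes at least $\min(|T|,n)/2$ values on $T$, so one of its nonempty fibres in $T$ has size at most $\max(2,2|T|/n)$. Hence the family is $(\lfloor rn/2\rfloor,r)$-isolating for every $r\ge2$.

Set $\alpha'=\alpha/2$ and

$$d=\lceil S^\delta\rceil,\qquad n=\lfloor(SA)^{1-\alpha'}\rfloor,\qquad r=\lceil S^{1-\alpha'}\rceil.$$

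For large $S$ we have $n\le S^2\le2^d$ and $\lfloor rn/2\rfloor\ge(S^2A)^{1-\alpha}$. Moreover,

$$rd\le2dS^{1-\alpha'},\qquad G+D\le2d^{c'},\qquad DR/A\le d^{3c'}S^{1-\alpha'^2}.$$

All three are $o(S)$ if $\delta$ is small in terms of $\alpha$. Thus (4) holds, and $K\ge2^{S^\delta}$. □

*Proof of Lemma 4.4.* The midpoint of the two goal vectors is $(0,-\eta^2)$, and that of the two guard vectors is $(0,4\Gamma)$. The origin is therefore interior to the triangle formed by the goal vectors and $(0,4\Gamma)$.

The functional $(z,1)$ is nonpositive on $\Omega$. It equals $a/(b+8)>0$ on side policies and is at least $2\Gamma$ on guards. There are finitely many policies and $\xi$ ranges over a compact set, so these values are at least some $\rho>0$. Since $\|(z,1)\|^2\le5$, a mixture without goal policies has error at least $\rho^2/10$. Take $\epsilon=\rho^2/20$.

Now let $\lambda$ be a query that is not $j$-close. Every policy other than a guard has value at least $-\Gamma\|\lambda\|_1/7$. If $\lambda_2\le0$, some guard has value at most $-\Gamma\|\lambda\|_1$, so all minimizers are guards. Otherwise rescale to $\lambda=(x,1)$. If $|x|\ge5$, some guard has value $-\Gamma(|x|-4)\le-\Gamma\|\lambda\|_1/6$, and again all minimizers are guards.

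In the remaining case, $s=|x-z|$ satisfies $(C+8)N^{-j}\le s<7$. Let $\sigma$ be the sign of $z-x$. By continuity and Lemma 4.2(1), there is $g\in[N^{-2j},1]$ with $\psi^\sigma(g)+8g=s$. Every selection in copy $\sigma$ has $a+(b+8)g\ge s$. The value of the corresponding side policy is thus

$$\frac{a-s}{b+8}\ge-g,$$

with equality exactly when the selection is tight. Policies of the other side have positive value. Goal policies have value at least $-\eta(7+\eta)>-N^{-2K}>-g$.

Every minimizer is therefore a guard or a side policy that is tight at $g=N^{-2u}$, where $0\le u\le j$. By Lemma 4.2(2), such a side policy has a level $t\le j+2/3$. Since $t$ is an integer, $t\le j$. □

*Proof of Lemma 4.5.* Assign to each side policy in the list a level at most $j-1$, and let $T^\sigma$ be the set of levels used on side $\sigma$. By Lemma 4.2(3), there are vectors $\Delta^\sigma$ with $\|\Delta^\sigma\|_1\le CN^{j-1}$ and

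$$\varphi_t(\Delta^\sigma)=\sigma N^t,\qquad\chi_t(\Delta^\sigma)=0\qquad(t\in T^\sigma).$$

Put $\Delta=(\Delta^+,\Delta^-)$. By (3), moving $\xi$ in the direction $(1,\Delta)$ preserves $a-\sigma z$ and $b$ for every side policy in the list. Guard vectors do not depend on $\xi$. Hence the query is constant along each line in this direction within the parameter cube.

Change variables from $\xi$ to $(z,w)$, where $w=(\theta^+,\theta^-)-z\Delta$. This preserves volume, and the query depends only on $w$. For each $w$, the values of $z$ that make the query $j$-close have total length at most $2(C+8)N^{-j}$. The range of $w$ is a unit cube swept along a segment with displacement $\Delta$, so its volume is $1+\|\Delta\|_1$. By Fubini's theorem, the probability is at most

$$2(C+8)N^{-j}(1+2CN^{j-1})\le2(C+8)(1+2C)/N. \qquad\square$$

## B Proof of Lemma 4.1

*Proof.* Put $\kappa=1/(\Lambda+8)$ and $\nu_i=8(2\Lambda)^{i-n}$. For an option (2) at node $i$, let

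$$\bar b=b+\nu_i-\sum_{j<i}p_j\nu_j.$$

Since $\nu_j\le\nu_i/(2\Lambda)$ for $j<i$, we have $\nu_i/2\le\bar b\le b+8$. Give the corresponding action the measurement $\kappa^iv$ and the discounted transition weights

$$W(j)=\kappa^{i-j}p_j\quad(j<i),\qquad W(n)=1-\kappa^i\bar b-\sum_{j<i}\kappa^{i-j}p_j.$$

These weights are nonnegative by the choice of $\kappa$. Their sum is $1-\kappa^i\bar b$, which is at most $\gamma:=1-\kappa^n\nu_1/2$. The initial state is $n$.

Fix a selection. Let $(v_i,b_i)$ be its pair at node $i$, and let $x_i$ be its discounted measurement vector starting from state $i$. The Bellman equation reads

$$x_i-x_n=\kappa^i(v-\bar b\,x_n)+\sum_{j<i}\kappa^{i-j}p_j(x_j-x_n).$$

Since $v_i=v+\sum_jp_jv_j$ and $b_i=b+\sum_jp_jb_j$, induction on $i$ gives

$$x_i-x_n=\kappa^i\big(v_i-(b_i+\nu_i)x_n\big).$$

At $i=n$ the left side vanishes and $\nu_n=8$, so $x_n=v_n/(b_n+8)$. □

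## C Proof of Lemma 4.2

*Proof.* **Heights.** Write $g=N^{-2u}$. Every nonzero coefficient below is a power $N^h$ times a factor bounded above and below by positive numbers independent of $N$ and $\theta$. We assign *heights*, which are functions of $u$, by the following rules.

- The constant $1$ has height $u$, and $g$ has height $-u$.
- A coefficient of order $N^h$ adds $h$.
- A sum takes the maximum of the heights, and a minimum takes their minimum.

All heights are 1-Lipschitz. By induction, an expression of height $\tau$ has value within a constant factor of $N^{\tau(u)-u}$, uniformly in $N$, $u$ and $\theta$. For large $N$, an option whose height exceeds that of a competitor by at least $1/3$ therefore cannot attain the minimum.

We also use that tightness propagates. A selection tight at a node chooses a minimizing option there, and is tight at every node with a positive coefficient in that option.

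For $e\in\{0,1\}$, let $J_e$ be the set of integers in $[0,K-1]$ of parity $e$. We build a separate network $\psi_e$ for each parity, and omit $e$ from the names of its nodes.

**Folding.** Put $o=2^d-1+e$. For $q=1,\dots,2r$, let $M=qN$ and define a copy of the following nodes:

$$X_0=M^{-o},\qquad Y_0=M^{o}qg,$$

$$X_i=M^{-2^{d-i}}(X_{i-1}+Y_{i-1}),\qquad Y_i=M^{2^{d-i}}\min(X_{i-1},Y_{i-1})\qquad(1\le i\le d),$$

$$E_q=X_d+Y_d.$$

In every copy, $X_i$ and $Y_i$ have heights $T_i$ and $-T_i$, where

$$T_0(u)=u-o,\qquad T_i=|T_{i-1}|-2^{d-i}.$$

Let $t\in J_e$. By induction, for $i<d$ the number $T_i(t)$ is an odd integer of absolute value at most $2^{d-i}-1$. In particular, $T_d(t)=0$. No $T_i$ with $i<d$ changes sign on $(t-1,t+1)$, so $T_d$ has constant slope $\pm1$ there. Thus $E_q$ has height $|u-t|$ for $|u-t|\le1$.

Suppose $|u-t|\le2/3$. The two options at each $Y_i$ with $i\ge1$ then differ in height by at least $2/3$, and the winner depends only on $t$. All selections tight at $E_q$ therefore give it the same line,

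$$a_t(qN)+q\,b_t(qN)\,g. \tag{5}$$

Here $a_t,b_t$ are Laurent polynomials with nonnegative coefficients that do not depend on $q$. Comparing (5) with the height of $E_q$ gives

$$\max(\deg a_t,\ \deg b_t-2u)=\max(-t,\ t-2u)$$

on an interval around $t$. Hence $\deg a_t=-t$ and $\deg b_t=t$. As $N\to\infty$,

$$N^ta_t(qN)\to\kappa_tq^{-t},\qquad N^{-t}q\,b_t(qN)\to\kappa'_tq^{t+1}, \tag{6}$$

where $\kappa_t,\kappa_t'>0$ are the leading coefficients.

**Evaluating the circuit.** The signs of $T_0(t),\dots,T_{d-1}(t)$ determine $t\in J_e$, because the recursion can be run backwards from $T_d(t)=0$. Identify $t$ with this string of $d$ bits, and write $h_\ell(t)$ accordingly.

Say that a node *encodes* a Boolean function of $t\in J_e$ if its height at $t$ is at least $1$ when the function is true, and at most $-1$ when it is false. The nodes $X_i,Y_i$ of the first copy, for $i<d$, encode the input bits and their negations. Sums encode disjunctions and minima encode conjunctions. By De Morgan's laws, $O(G)$ further nodes encode every gate of the circuit and its negation.

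For $0\le i<R$, let $Z_{\ell,i}$ be the sum, over output bit positions, of the nodes encoding that $h_\ell(t)$ differs from $i$ in that position. Its height at $t$ is at most $-1$ if $h_\ell(t)=i$, and at least $1$ otherwise. If $R=1$ the sum is empty and we omit it. These sums appear inside options and need no nodes of their own. Nothing constructed so far depends on $\theta$.

**The output.** Using one coordinate of $\theta$ for each tuple $(e,\ell,i,q)$, define

$$H_\ell=\min_{0\le i<R}\Big(\sum_{q=1}^{2r}\theta_{e,\ell,i,q}E_q+NZ_{\ell,i}\Big),\qquad\psi_e=\sum_{\ell=1}^DH_\ell,\qquad\psi=\min(\psi_0,\psi_1).$$

Each minimum over $R$ options is a chain of at most $\lceil R/(A-1)\rceil$ nodes. The total number of nodes is $O(rd+G+D+DR/A)$.

Let $t\in J_e$ and $|u-t|\le1$. By the Lipschitz property, the option $i=h_\ell(t)$ of $H_\ell$ has height $|u-t|$, and every other option has height at least $2-|u-t|$. It follows that $\psi_e$ has height $\mathrm{dist}(u,J_e)$ on $[0,K-1]$.

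**Part 1.** The height of $\psi$ vanishes at the integers $0,\dots,K-1$, which gives the bound on $\psi$. Under any selection, $X_0$ contributes positively to $E_q$ through $X_1,\dots,X_d$. Every option of $H_\ell$ contains $E_q$ with a positive coefficient, so $a>0$.

**Part 2.** For $t\in J_e$, define

$$\varphi_t(\theta)=N^t\sum_{\ell,q}\theta_{e,\ell,h_\ell(t),q}\,a_t(qN),\qquad\chi_t(\theta)=N^{-t}\sum_{\ell,q}\theta_{e,\ell,h_\ell(t),q}\,q\,b_t(qN).$$

On $[0,K-1]$, the heights of $\psi_0$ and $\psi_1$ sum to $1$. A tight selection therefore chooses a parity $e$ for which some $t\in J_e$ has $|u-t|\le2/3$. In each $H_\ell$ it chooses $i=h_\ell(t)$, since the other options are higher by at least $2/3$. At each $E_q$ it has the line (5).

Now keep this selection fixed and let $\theta$ vary. Its lines at $E_q$ and $Z_{\ell,i}$ do not change, so its output line has the form (3).

**Part 3.** By (6), the forms $\varphi_t,\chi_t$ converge as $N\to\infty$. We show that the limits belonging to any $k$ or fewer levels are linearly independent. The two parities use disjoint coordinates, so it suffices to treat one.

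Suppose there is a nontrivial relation, and let $T$ be the set of levels that occur in it with a nonzero coefficient. Choose $\ell$ and $i$ such that $F=T\cap h_\ell^{-1}(i)$ has between $1$ and $r$ elements. Only levels in $F$ involve the coordinates $\theta_{e,\ell,i,q}$. On these coordinates, the relation says that

$$\sum_{t\in F}\big(x_tq^{-t}+x'_tq^{t+1}\big)=0\qquad(q=1,\dots,2r),$$

with coefficients not all zero. The exponents are distinct, and there are at most $2r$ terms. By Descartes' rule of signs, such a Laurent polynomial has at most $2r-1$ positive roots. This is a contradiction.

For each set of at most $k$ levels, the matrix of its forms thus converges to a matrix of full row rank. For large $N$ it has a right inverse bounded independently of $N$. There are finitely many such sets, so one constant $C$ serves for all. □

## D Proof of Theorem 4.6

*Proof.* Duplicate actions so that every state has $A$ of them. An MDP is then a point $(\beta,W,c)$ of $\mathbb R^n$, where $n=S+S^2A+SAm$. By (1), a full record $(\pi,v)$ is true exactly when

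$$F_{\pi,v}=\big\|\beta^T\mathrm{adj}(I-W_\pi)C_\pi-\det(I-W_\pi)\,v^T\big\|^2$$

vanishes. A short record $v$ is true exactly when $\prod_\pi F_{\pi,v}$ vanishes. Each record $y$ is therefore described by a polynomial $F_y$ of degree at most $q$, where $q=2(S+1)$ for full records and $q=2(S+1)A^S$ for short records.

**The rank is $O(n\log q)$.** We claim that if $\mathrm{rk}(V)\ge L$, there are $2^L$ polynomials of degree at most $Lq$ that are linearly independent as functions on $V$. For $L=0$, take the constant $1$.

For the inductive step, let $y$ split $V$ into two sets of rank at least $L$. Take such families $(f_i)$ on $V_y$ and $(f'_i)$ on $V\setminus V_y$, and consider a relation among the $f_i$ and the $F_yf'_i$ on $V$. Restricting it to $V_y$ shows that the coefficients of the $f_i$ vanish. Restricting it to $V\setminus V_y$, where $F_y\ne0$, shows that the others vanish. This proves the claim.

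Counting monomials gives

$$2^L\le\binom{Lq+n}{n}\le\big(3(1+Lq/n)\big)^n,$$

and hence $L=O(n\log q)$.

**The steps are well defined.** Rank is monotone under inclusion. Its definition gives

$$y\notin Y\ \Rightarrow\ \mathrm{rk}(V_y)<\mathrm{rk}(V),\qquad y\in Y\ \Rightarrow\ \mathrm{rk}(V\setminus V_y)<\mathrm{rk}(V). \tag{7}$$

By induction on the rank, a nonempty $V$ has a finite subset $V'$ of the same rank. Every $y\in Y$ is true in some member of $V'$, since otherwise $V'\subseteq V\setminus V_y$ would contradict (7). Each MDP has finitely many true records. Thus $Y$ is finite and $Q$ is a polytope, possibly empty.

In step 2, any $\lambda\ne0$ works if $Q$ is empty. Otherwise $\lambda$ exists by strong separation of a compact convex set from a disjoint closed convex set. In step 3, the vertices exist by Carathéodory's theorem, and each vertex is the unique minimizer of some nonzero linear function.

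**Every unsuccessful round lowers the rank.** In step 2, feasibility implies that the returned vector $v$ satisfies $\lambda^Tv\le\sup_{\omega\in\Omega}\lambda^T\omega$. Hence $v\notin Q$, and the record of the answer is true and outside $Y$. The same is true in the first case of step 5.

In the second case of step 5, the returned vector $v$ lies in $Q$ and differs from $v_i$, so $\lambda_i^Tv>\lambda_i^Tv_i$. Since the oracle minimizes, no policy has measurement vector $v_i$. Thus $y_i\in Y$ is false.

In every case the true MDP remains in $V$, and the rank drops by (7). There are therefore $O(n\log q)$ rounds, each with at most $m+1$ calls. Substituting the two values of $q$ gives the stated bounds, and the output in step 4 is exactly feasible. With short records, $V$ is determined by the past vectors alone, so all policies can be discarded after each unsuccessful round.

Finally, suppose $\Omega$ is semialgebraic, as a point or an orthant is. Since the rank is bounded, every step is first-order definable over the reals in terms of the earlier answers. The choices can then be made semialgebraically, and hence measurably, so Algorithm 1 belongs to the class covered by Theorem 4.3(a). □
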